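# A short proof of the invertibility theorem for projection on an intersection of smooth convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stošić, Xavier and Dodig reduced the projection on an intersection of closed convex sets to a system of nonsmooth equations. They proved that its Clarke Jacobian is invertible at a solution, provided that the sets have smooth ($C^2$) boundaries and the spans of their normal cones at the projected point are linearly independent. We give a short, self-contained proof of this theorem. Their computation of the derivative of a projection is replaced by one use of the product rule. The resulting equation is affine in the derivative, so it holds on the whole Clarke Jacobian. Under the same independence condition, a variant of the argument covers $C^{1,1}$ boundaries and $C^2$-cone reducible sets. An example shows that $C^{1,\beta}$ boundaries with $\beta<1$ do not suffice.

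*MSC:* 90C53, 49J52, 15A09

*Keywords:* Projections; Generalized Jacobian; Semi-smooth Newton algorithm

## 1. Introduction

Consider $n\ge 2$ closed convex sets $E_1,\dots,E_n\subset\mathbb R^m$ with non-empty intersection $E$, and fix $p\in\mathbb R^m$. We write $P_C$ for the projection on a non-empty closed convex set $C$.

**Problem 1.** Compute $P_E(p)$ from the maps $P_{E_1},\dots,P_{E_n}$.

Classical methods, such as Dykstra's [3], visit the sets in turn. Stošić, Xavier and Dodig [10] instead apply a Newton method to a nonsmooth system $F(z)=0$. Their main theorem says that the generalized Jacobian of $F$ is invertible at a solution, if the boundaries are smooth and the normal directions are independent (Condition 1 below).

The proof in [10] rests on two facts about a generalized Jacobian $M$ of a projection. The first is the inequality $\|Mv\|^2\le\langle v,Mv\rangle$, which appears earlier in Meng, Sun and Zhao [6]. The second is that, for a smooth boundary, the kernel of $M$ lies in the span of the normal cone. Most of the work goes into the second fact. The boundary is written as a graph in adapted coordinates, and the derivative of the projection at an exterior point is found by inverting a matrix built from the Hessian. The generalized Jacobian at a boundary point is then determined separately.

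Derivative formulas of this kind go back at least to Holmes [5]; see also Fitzpatrick and Phelps [4] and Šilhavý [9]. Related invertibility theorems for Karush–Kuhn–Tucker systems are due to Sun [11] for semidefinite programs, and to Tang and Wang [12] for cone reducible problems under further hypotheses. None of these results is used below.

In this paper we show that the derivative need not be computed. The fact that $y-P_C(y)$ is a normal vector can be written as a single identity, valid inside, outside and on the boundary of $C$. Differentiating an orthogonality relation is a classical step, also taken in [10]. Our simplification is to leave the differentiated relation unsolved. In that form it is affine in $M$, so it survives the limits and convex combinations that define the generalized Jacobian. Setting $Mv=0$ then removes the curvature term, whatever its value. For the first fact we include the standard proof, and the closing linear algebra is a shortened form of the argument in [10].

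## 2. Problem reformulation

The normal cone of a closed convex set $C$ at $x\in C$ is
$$N_C(x)=\{s\in\mathbb R^m \mid \langle s,c-x\rangle\le 0\ \text{ for all } c\in C\},$$
and the projection is characterized by
$$P_C(y)=x\iff x\in C\ \text{ and }\ y-x\in N_C(x). \tag{1}$$

The system introduced in [10] is $F(z)=0$, where $z=(z_1,\dots,z_n)\in(\mathbb R^m)^n$ and
$$F_i(z)=P_{E_i}(p-z_i)+\frac1{n-1}\sum_{j=1}^n z_j-p,\qquad i=1,\dots,n.$$
Given a solution $z^*$, put
$$x^*=p-\frac1{n-1}\sum_{j=1}^n z_j^*,\qquad s_i=p-z_i^*-x^*. \tag{2}$$
Then $P_{E_i}(x^*+s_i)=x^*$, so $x^*\in E$ and $s_i\in N_{E_i}(x^*)$. Moreover $p-x^*=\sum_i s_i\in N_E(x^*)$, and therefore $x^*=P_E(p)$.

## 3. Semi-smooth Newton algorithm

For a locally Lipschitz map $G$, Clarke's generalized Jacobian [2] is
$$\partial G(b)=\operatorname{conv}\Big\{\lim_{k\to\infty} DG(y_k)\ \Big|\ y_k\to b,\ G\text{ is differentiable at each }y_k\Big\}.$$
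The algorithm takes the steps $z^{(k+1)}=z^{(k)}-V_k^{-1}F(z^{(k)})$ with $V_k\in\partial F(z^{(k)})$. Its local convergence theory [7] requires semismoothness of $F$ and invertibility of every matrix in $\partial F(z^*)$. Only the latter concerns us here.

For $m\times m$ matrices $M_1,\dots,M_n$, set
$$J(M_1,\dots,M_n)=-\begin{bmatrix}M_1&&\\&\ddots&\\&&M_n\end{bmatrix}+\frac1{n-1}\begin{bmatrix}I_m&\cdots&I_m\\ \vdots&&\vdots\\ I_m&\cdots&I_m\end{bmatrix}.$$
The map $F$ is differentiable at $z$ exactly when each $P_{E_i}$ is differentiable at $p-z_i$. In that case $DF(z)$ is this matrix with $M_i=DP_{E_i}(p-z_i)$. Taking limits and convex combinations block by block, we get
$$\partial F(z)\subset\{J(M_1,\dots,M_n)\mid M_i\in\partial P_{E_i}(p-z_i)\}. \tag{3}$$

## 4. Main theorem

We say that $C$ has *smooth boundary* if, near each boundary point, $C=\{g\le0\}$ for a $C^2$ function $g$ with nowhere vanishing gradient. This is the regularity used in [10], where the Hessian of the boundary enters the proof.

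Fix $x^*\in E$ and $s_i\in N_{E_i}(x^*)$, $i=1,\dots,n$.

**Condition 1.** *The subspaces $\operatorname{span}N_{E_i}(x^*)$, $i=1,\dots,n$, are linearly independent. That is, vectors $v_i\in\operatorname{span}N_{E_i}(x^*)$ with sum zero are all zero.*

**Theorem 1** ([10, Theorem 2]). *Suppose that the sets $E_i$ have smooth boundaries and that Condition 1 holds. Then $J(M_1,\dots,M_n)$ is invertible for every choice of $M_i\in\partial P_{E_i}(x^*+s_i)$.*

The proof uses two lemmas.

### 4.1. Auxiliary lemmas

In both lemmas, $P$ is the projection on a non-empty closed convex set $C\subset\mathbb R^m$, the vectors $b,v\in\mathbb R^m$ are arbitrary, and $x=P(b)$.

**Lemma 1.** *Every $M\in\partial P(b)$ satisfies $\|Mv\|^2\le\langle v,Mv\rangle$.*

**Proof.** By (1), $\langle y-P(y),P(y')-P(y)\rangle\le0$ for all $y,y'$. Adding the same inequality with $y$ and $y'$ exchanged gives
$$\|P(y')-P(y)\|^2\le\langle y'-y,\,P(y')-P(y)\rangle. \tag{4}$$
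In particular, $P$ is Lipschitz. Put $y'=y+tv$, divide by $t^2$ and let $t\to0$. This proves the required inequality for every derivative $DP(y)$. The matrices satisfying it form a closed convex set, which therefore contains $\partial P(b)$. □

**Lemma 2.** *If $C$ has smooth boundary, $M\in\partial P(b)$ and $Mv=0$, then $v\in\operatorname{span}N_C(x)$.*

**Proof.** Near $x$ define $Q=I_m-\nu\nu^T$, where $\nu=\nabla g/\|\nabla g\|$, or $\nu=0$ if $x$ is an interior point. The normal cone is $\mathbb R_+\nu$ at boundary points and $\{0\}$ at interior points. Thus $Q$ is a $C^1$ matrix function with
$$Q(c)N_C(c)=\{0\}\ \text{ for } c\in C\text{ near }x,\qquad \ker Q(x)=\operatorname{span}N_C(x). \tag{5}$$
By (1) and the continuity of $P$,
$$Q(P(y))\,(y-P(y))=0\qquad\text{for all $y$ near $b$}. \tag{6}$$

Write $Q'(c)[h]$ for the derivative of $Q$ at $c$ in the direction $h$. At a point $y$ near $b$ where $A=DP(y)$ exists, differentiate (6) in the direction $v$:
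$$Q(P(y))\,(v-Av)+Q'(P(y))[Av]\,(y-P(y))=0.$$
The left side is continuous in $(y,A)$ and affine in $A$. Letting $y\to b$ and then taking convex combinations, we obtain, for every $M\in\partial P(b)$,
$$Q(x)\,(v-Mv)+Q'(x)[Mv]\,(b-x)=0.$$
When $Mv=0$ this reads $Q(x)v=0$, and (5) completes the proof. □

**Proof of Theorem 1.** Let $(v_1,\dots,v_n)$ lie in the kernel of $J(M_1,\dots,M_n)$, and put $w=\frac1{n-1}\sum_i v_i$. Then $M_iv_i=w$ for all $i$, so Lemma 1 gives
$$n\|w\|^2\le\sum_{i=1}^n\langle v_i,w\rangle=(n-1)\|w\|^2.$$
Hence $w=0$, that is, $\sum_i v_i=0$ and $M_iv_i=0$ for all $i$. Since $P_{E_i}(x^*+s_i)=x^*$, Lemma 2 gives $v_i\in\operatorname{span}N_{E_i}(x^*)$. By Condition 1, all $v_i$ vanish. □

Combining Theorem 1 with (2) and (3), we obtain the statement needed for the algorithm.

**Theorem 2** ([10, Theorem 3]). *Let $F(z^*)=0$. If the sets $E_i$ have smooth boundaries and Condition 1 holds at $x^*=P_E(p)$, then every matrix in $\partial F(z^*)$ is invertible.* □

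## 5. Applications

The proof of Theorems 1 and 2 is now complete. Smoothness entered it only through the function $Q$ in (5), and a small change shows that a Lipschitz $Q$ is enough.

**Theorem 3.** *Suppose that Condition 1 holds, and that for each $C=E_i$ some Lipschitz matrix function $Q$, defined near $x=x^*$, satisfies (5). Then the conclusions of Theorems 1 and 2 hold.*

**Proof.** Only Lemma 2 needs a new proof. Take $y,y'$ near $b$, with projections $c,c'$. The identity (6), applied at $y$ and at $y'$, gives
$$Q(c')(y'-y)=Q(c')(c'-c)-\big(Q(c')-Q(c)\big)(y-c).$$
So, by (4), there is a constant $L$, independent of $y$ and $y'$, such that
$$\|Q(c')(y'-y)\|^2\le L\|c'-c\|^2\le L\langle y'-y,c'-c\rangle.$$
As in Lemma 1, this yields $\|Q(P(y))v\|^2\le L\langle v,DP(y)v\rangle$ at the points of differentiability near $b$. Passing to limits and convex combinations, we get $\|Q(x)v\|^2\le L\langle v,Mv\rangle$ for all $M\in\partial P(b)$. Thus $Mv=0$ implies $Q(x)v=0$. □

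**Example 1.** A function $Q$ as in Theorem 3 exists in each of the following cases. Different sets $E_i$ may fall under different cases.

(a) *The boundary of $C$ is $C^{1,1}$*, that is, $g$ is only assumed to have a Lipschitz gradient. Take $Q=I_m-\nu\nu^T$ as before.

(b) *$C$ is a polyhedron.* Here $N_C(c)\subset N_C(x)$ for $c\in C$ near $x$. Take $Q$ constant, equal to the orthogonal projector on $N_C(x)^\perp$.

(c) *$C$ is $C^2$-cone reducible at $x$* [1, Definition 3.135]. This means that $C=G^{-1}(K)$ near $x$, where $K\subset\mathbb R^k$ is a pointed closed convex cone, $G$ is $C^2$, $G(x)=0$ and $DG(x)$ is onto. For $c\in C$ near $x$ we have $N_C(c)=DG(c)^TN_K(G(c))$ by [8, Exercise 6.7]. Also, $N_K(0)$ spans $\mathbb R^k$ because $K$ is pointed. So the orthogonal projector $Q(c)$ on $\ker DG(c)$, which is $C^1$ in $c$, satisfies (5). This case includes the positive semidefinite cone [1], and lower-dimensional sets with $C^2$ relative boundary.

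The regularity in (a) cannot be lowered to $C^{1,\beta}$ with $\beta<1$.

**Example 2.** Let $0<\beta<1$, and consider the planar sets
$$E_1=\{(t,u)\mid u\ge|t|^{1+\beta}\},\qquad E_2=\{(t,u)\mid t\ge|u|^{1+\beta}\},$$
with $x^*=0$, $s_1=(0,-1)$ and $s_2=(-1,0)$. The normal cones span the two coordinate axes, so Condition 1 holds.

For $\eta\le-\frac12$, write $P_{E_1}(\xi,\eta)=(t,|t|^{1+\beta})$. Stationarity of the squared distance in $t$ gives
$$|\xi|=|t|+(1+\beta)|t|^{\beta}\big(|t|^{1+\beta}-\eta\big)\ge\tfrac12|t|^\beta .$$
Hence $t=o(|\xi|)$ as $\xi\to0$, and $DP_{E_1}(s_1)=0$. By symmetry, $DP_{E_2}(s_2)=0$. So $M_1=M_2=0$ is an admissible choice, and $J(0,0)$ is singular.

### 5.1. Conclusions

For smooth boundaries and under Condition 1, the invertibility theorem of [10] follows by differentiating the inequality (4) and the identity (6). Both resulting relations pass directly to the Clarke Jacobian. The proof needs no adapted coordinates, no sign information on the curvature, and no formula for the derivative or the generalized Jacobian of a projection.
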